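\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcommand{\QED}{\hfill$\square$}

\title{\bf The impedance learned by inertia-weighted\\ human-like adaptation under small motor noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\emph{Human-like controllers increase impedance with error and relax it by forgetting. Lyapunov analyses bound the resulting gains, but do not say which impedance is learned. We determine it for an inertia-weighted form of the law, along a fixed periodic reference and under nondegenerate white motor noise. The environment is any smooth periodic linear visco-elasticity, stable or not, and forgetting is scaled with the noise variance. If the weight $\alpha$ of position in the tracking error is below a task-dependent threshold, there is exactly one stabilising equilibrium. Among all periodic impedances, it minimises a cost of error and effort with task-dependent weights. If the noise and the force learning rate are also small, almost every run from any initial condition is close to this equilibrium in long-run mean square; a nonlinear robot further needs sufficiently large impedance learning gains. Up to $O(\alpha)$, the learned damping is given by a Riccati equation, and the learned stiffness is that of the environment plus a margin which the robot can compute from its own gains.}

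\section{System dynamics}

Consider an $n$-degree-of-freedom robot with position $x\in\mathbb R^n$,
\begin{equation}\label{robot}
M(x)\ddot x+C(x,\dot x)\dot x+G(x)=u+f+\sigma B(t)\dot\omega .
\end{equation}
Here $u$ is the control, $f$ the interaction force and $\omega$ a standard Brownian motion, so that $\sigma>0$ is the amplitude of the \emph{motor noise}. Let $x_r$ be a fixed $T$-periodic reference, and put
\[
e\equiv x-x_r,\qquad \varepsilon\equiv\dot e+\alpha e,\qquad \dot x_e\equiv\dot x_r-\alpha e,\qquad 0<\alpha\le1 .
\]
Following Yang et al.~\cite{Yang} and Li and Burdet~\cite{LB}, the control is $u=v+w$, with a constant $\Gamma\succ0$ and
\begin{equation}
v=M\ddot x_e+C\dot x_e+G-\Gamma\varepsilon,\qquad w=-F-K_Se-K_D\dot e .
\end{equation}
The environment is that of \cite{LB}, expanded about the reference:
\begin{equation}
f=F^*(t)+K_S^*(t)\,e+K_D^*(t)\,\dot e .
\end{equation}
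This gives the closed loop
\begin{equation}\label{closed}
M\,d\varepsilon+(C+\Gamma)\varepsilon\,dt=\big[F^*-F+(K_S^*-K_S)e+(K_D^*-K_D)\dot e\big]dt+\sigma B\,d\omega .
\end{equation}

Two assumptions hold throughout.
\begin{itemize}
\item $M$ is symmetric, uniformly positive definite and $C^2$, and is bounded together with its first two derivatives. $C$ is linear in $\dot x$, with $C^1$ coefficients that are bounded together with their first derivatives.
\item $x_r$ is $C^2$. The unknown functions $F^*,K_S^*,K_D^*,B$ are $C^1$ and $T$-periodic, and $B(t)$ is invertible.
\end{itemize}
No sign or symmetry is required of $K_S^*$ or $K_D^*$. Divergent fields, curl fields and negative damping are all allowed.

We write $\ov X$ for the mean over a period, $\sym X=(X+X^\top)/2$, $|X|$ for the Frobenius norm and $|X|_Z^2=\tr(X^\top ZX)$. With $M_r=M(x_r)$ and $C_r=C(x_r,\dot x_r)$, let
\[
A_S=M_r^{-1}K_S^*,\qquad A_D=M_r^{-1}(K_D^*-C_r-\Gamma),\qquad W=M_r^{-1}BB^\top M_r^{-1}.
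\]

\section{Force and impedance adaptation}

Let $\delta X(t)\equiv X(t)-X(t-T)$, and let $p\equiv M(x)\varepsilon$ be the inertia-weighted tracking error. Starting from bounded measurable profiles on $[-T,0)$, the controller is updated by
\begin{equation}\label{law}
\delta F=Q_F(p-\beta_FF),\qquad
\delta K_S=Q_S(p\,e^\top-\beta_SK_S),\qquad
\delta K_D=Q_D(p\,\dot e^\top-\beta_DK_D).
\end{equation}
The gains and forgetting factors are positive constants, and the right-hand sides are evaluated at time $t$. If the inertia is a constant multiple of the identity, these laws have the form introduced in \cite{Yang}. For other inertias, replacing $\varepsilon$ by $p$ is a modification that our proof needs. The regressors are $e,\dot e$; they agree with the regressors $x,\dot x$ of \cite{LB} when $x_r=0$.

The analyses in \cite{Yang,LB,Li18} confine the parameter errors to a set whose size depends on the environment. It is noted in \cite{LB} that convergence of the gains to $F^*,K_S^*,K_D^*$ does not follow. Under motor noise the errors persist, and the outcome is set by their balance with forgetting. We therefore measure forgetting against the noise variance:
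\begin{equation}\label{beta}
\beta_F=\sigma^2b_F,\qquad \beta_S=\sigma^2\alpha\,b_S,\qquad \beta_D=\sigma^2b_D .
\end{equation}
The robot, the reference, the environment, $B$, $\Gamma$ and the numbers $b_S,b_D>0$ are fixed, and are together called the \emph{task}.

To describe the balance, freeze a square-integrable periodic impedance $\Theta=[k_S,k_D]\equiv M_r^{-1}[K_S,K_D]$, set $F=F^*$ and linearise Eq.~\eqref{closed}. The scaled error $z=(z_1,z_2)=(e,\dot e)/\sigma$ then obeys
\begin{equation}\label{frozen}
dz=A(\Theta)z\,dt+EM_r^{-1}B\,d\omega,\qquad
A(\Theta)=\begin{bmatrix}0&I\\-H&-D\end{bmatrix},\qquad E=\begin{bmatrix}0\\I\end{bmatrix},
\end{equation}
where
\[
H=k_S-A_S^\alpha,\quad D=k_D-A_D^\alpha,\quad A_S^\alpha=A_S-\alpha M_r^{-1}(C_r+\Gamma),\quad A_D^\alpha=A_D-\alpha I .
\]
The scaled tracking error is $y\equiv\Xi z$, with $\Xi=[\alpha I,I]$.

We call $\Theta$ \emph{stabilising} if $\dot z=A(\Theta)z$ is exponentially stable. In this case Eq.~\eqref{frozen} has a periodic steady covariance
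$\Sigma=\left[\begin{smallmatrix}P&R^\top\\R&V\end{smallmatrix}\right]$, which satisfies
\begin{equation}\label{cov}
\dot P=R+R^\top,\qquad \dot R=V-HP-DR,\qquad \dot V=W-2\sym(DV+HR^\top).
\end{equation}
An \emph{equilibrium} is a stabilising $\Theta$ at which the mean impedance updates vanish:
\begin{equation}\label{equil}
\Xi\Sigma=[R+\alpha P,\ V+\alpha R^\top]=[\alpha b_Sk_S,\ b_Dk_D].
\end{equation}

\section{Learned impedance}

Two matrices describe the equilibrium. The first is the positive-definite periodic solution $V_0(t)$ of the Riccati equation
\begin{equation}\label{ric}
\dot V_0=A_DV_0+V_0A_D^\top-\frac2{b_D}V_0^2+W .
\end{equation}
A periodic filtering Riccati equation with controllable and observable data has exactly one such solution \cite{BCD}. Both conditions hold here, since $W$ and $2I/b_D$ are positive definite.

The second is the constant symmetric matrix $Y\succ0$ that minimises
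\[
\tfrac12\tr(Y\ov V_0Y)+\tr(\ov A_SY)-b_S^{-1}\log\det Y .
\]
This function is strictly convex, and it diverges at infinity and at the boundary of the cone. Hence $Y$ exists and is the only positive-definite solution of
\begin{equation}\label{Y}
Y^{-1}=b_S\sym\big(\ov A_S+\ov V_0Y\big).
\end{equation}

\begin{theorem}\label{t1}
For each task there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, there is exactly one equilibrium $\Theta_\alpha=M_r^{-1}[K_S^\alpha,K_D^\alpha]$. Uniformly in time,
\begin{equation}\label{limit}
K_S^\alpha=K_S^*+M_rV_0Y+O(\alpha),\qquad K_D^\alpha=M_rV_0/b_D+O(\alpha),
\end{equation}
and its covariance is $\Sigma_\alpha=\operatorname{diag}(Y^{-1},V_0)+O(\alpha)$.
\end{theorem}

The laws of \cite{Yang,LB} were designed to minimise error and effort together. We now give a cost for which this is exact. Put $Z=E^\top\Sigma_\alpha^{-1}E$ and
\[
U(t,z)=\tfrac12y^\top Zy+\tfrac12z_1^\top Yz_1 .
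\]
Let $q=-\dot U$, where the derivative is taken along $\dot z=A(\Theta_\alpha)z$. We show in Appendix~B that
\begin{equation}\label{q}
q(t,z)=\tfrac12y^\top V_0^{-1}WV_0^{-1}y+\alpha z_1^\top Yz_1+O(\alpha|y||z|),
\end{equation}
so this quadratic form is positive definite for small $\alpha$. Define the error and effort costs
\[
J_e(\Theta)\equiv\ov{\EE\,q},\qquad J_c(\Theta)\equiv\tfrac12\ov{|\Theta|_b^2},\qquad
|\Theta|_b^2\equiv\alpha b_S|k_S|_Z^2+b_D|k_D|_Z^2 .
\]
The expectation refers to the steady state of Eq.~\eqref{frozen}, and $J_e=\infty$ if $\Theta$ is not stabilising. The weights $q$ and $Z$ are induced by the task and by $\alpha$. They are the same for all competing $\Theta$.

\begin{theorem}\label{t2}
The threshold $\alpha_0$ can be chosen so that, for $0<\alpha\le\alpha_0$ and every square-integrable $T$-periodic $\Theta$, the overall cost $J=J_e+J_c$ satisfies
\[
J(\Theta)\ge J(\Theta_\alpha)+\tfrac12J_c(\Theta-\Theta_\alpha).
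\]
\end{theorem}

The main result concerns the nonlinear stochastic system itself. The initial impedance need not be stabilising, and the gains are neither projected nor reset.

\begin{theorem}\label{t3}
Fix a task, $0<\alpha\le\alpha_0$ and $b_F>0$. There is $Q_0\ge0$, equal to zero if $M$ is constant and $C=0$, with the following property. For all $Q_S,Q_D>Q_0$ and $\kappa>0$ there is $\sigma_0>0$ such that, whenever $\sigma,Q_F\in(0,\sigma_0]$, Eqs.~\eqref{closed}--\eqref{beta} have a global solution from every initial condition, and almost surely
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Big(|F-F^*|^2+|K_S-K_S^\alpha|^2+|K_D-K_D^\alpha|^2\Big)ds\le\kappa .
\]
The corresponding upper limit for $|e|^2+|\dot e|^2$ is $O(\sigma^2)$.
\end{theorem}

The proof compares two bounds. A Lyapunov functional shows that the running cost, plus a multiple of the squared parameter error, cannot appreciably exceed $J(\Theta_\alpha)$ on average. Theorem~\ref{t2} shows that a slowly changing impedance cannot cost appreciably less. The parameter error must therefore be small.

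\section{Discussion}

\subsection{Haptic identification}
The noise excites every direction at every phase. Yet for small $\alpha$ the learned stiffness differs from $K_S^*$, by the margin $M_rV_0Y$. This margin depends on the unknown noise and environment, but it can be read off the learned gains. Indeed, Eqs.~\eqref{Y} and \eqref{limit} give
\begin{equation}\label{ident}
K_S^*(t)=K_S^\alpha(t)-\frac{\alpha\beta_D}{\beta_S}\,K_D^\alpha(t)\Big[\sym\ov{M_r^{-1}K_S^\alpha}\Big]^{-1}+O(\alpha).
\end{equation}
This recovers the time course of the full stiffness matrix, including its nonconservative part. It uses no force sensor, no added probing signal and no knowledge of $\sigma B$ or $K_D^*$.

The formula is Lipschitz in the $L^2$ norm of the gains near $\Theta_\alpha$. Apply Theorem~\ref{t3} with $\kappa\ll\alpha^2$, together with Markov's inequality. The formula evaluated on the gains of a single period then has $L^2$ error $O(\alpha)$, except in an asymptotic fraction $O(\kappa/\alpha^2)$ of the periods.

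\subsection{Unstable directions}
Humans stiffen the arm mainly in the direction of an instability \cite{Burdet01}, and error-driven learning reproduces this in simulation \cite{Franklin}. To see the effect here, let $M=B=I$, $C=0$ and $\Gamma-K_D^*=\gamma I$ with $\gamma$ constant, and let $K_S^*$ be constant and symmetric. Then $V_0=sI$, where $s>0$ solves $2s^2/b_D+2\gamma s=1$. Solving Eq.~\eqref{Y} in an eigenbasis of $K_S^*$ yields
\[
\lim_{\alpha\to0}K_S^\alpha=\tfrac12\Big(K_S^*+\sqrt{(K_S^*)^2+4\tau I}\Big),\qquad \tau=s/b_S .
\]
Along an eigenvector with eigenvalue $\lambda$, where $|\lambda|\gg\sqrt\tau$, this is about $\lambda+\tau/\lambda$ if the field is divergent ($\lambda>0$), and about $\tau/|\lambda|$ if it is restoring. As $\tau\to0$, the right-hand side tends to the positive part of $K_S^*$. This is the symmetric matrix of least Frobenius norm with $K_S\succeq K_S^*$.

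\subsection{Restrictions}
The threshold on $\alpha$ cannot be removed or made independent of the task, as shown in Appendix~D.

\begin{proposition}\label{p1}
For every $\alpha\in(0,1]$ there is a task with $n=1$ and $M=1$ that has two distinct equilibria.
\end{proposition}

We have not estimated $\alpha_0$, $Q_0$ or $\sigma_0$ numerically. Our results do not cover trajectory adaptation, or the unweighted law with anisotropic inertia.

\subsection{Related methods}
Later impedance learning schemes such as \cite{Sharifi} also establish ultimate boundedness. In \cite{Berret,Cheng}, impedance is computed by stochastic optimal control from a model of the dynamics and the noise. The cost in \cite{Cheng} is, like $J$, quadratic in the error and in the gains. Theorem~\ref{t2} is an inverse optimality result, which connects such costs to a law that has no model of the environment.

Several of our tools are classical. Forgetting is the leakage of \cite{IK}, and Eq.~\eqref{equil} is the equilibrium condition of averaging theory \cite{Ljung}. The Lyapunov functional integrated over one period is adapted from \cite{Xu,Yang,LB}. Relative entropy with dissipation in the velocity alone is familiar from kinetic theory \cite{Villani}, and friction that adapts to unknown noise appears in the thermostats of \cite{JL}. To our knowledge, the limit \eqref{limit}, its global optimality and its global attractivity have not been obtained before.

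\section{Appendix}

We write $\|\cdot\|_r$ for the $L^r$ norm over a period and $c$ for positive constants. In Appendices A and B, the constants in $c$, $\lesssim$ and $O(\cdot)$ do not depend on the small parameter $\alpha$.

\subsection{Proof for existence and form of the equilibrium}

We use two facts about Eq.~\eqref{frozen}, valid for $0\le\alpha\le1$.

(F1) \emph{On an $L^2$-bounded set of impedances, the transition matrices over at most one period and their inverses are uniformly bounded. The covariance $\mathcal G$ generated from rest over any interval of length $T$ satisfies $\mathcal G\succeq cI$.} The first claim is Gronwall's inequality. For the second, any state $\xi$ is reached from rest along a cubic polynomial $z_1$, with an input of $L^2$ norm $O(|\xi|)$ in place of $\dot\omega$. Cauchy--Schwarz then gives $|\xi|^2\lesssim(\xi^\top\mathcal G\xi)^{1/2}|\xi|$.

(F2) \emph{If Eq.~\eqref{cov} has a positive-definite periodic solution, then $\Theta$ is stabilising.} Indeed, the monodromy matrix $\Psi$ satisfies $\Sigma(0)=\Psi\Sigma(0)\Psi^\top+\mathcal G$, so its spectral radius is below one.

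Put $P_0=Y^{-1}$ and $k_0=A_S+V_0Y$. Take as unknowns a continuous periodic $k=k_S$ and a symmetric periodic $V$ of class $C^1$. Define the periodic functions $P,R,k_D$ by
\[
\dot P+2\alpha P=2\alpha b_S\sym k,\qquad R=\alpha(b_Sk-P),\qquad k_D=(V+\alpha R^\top)/b_D .
\]
Then Eq.~\eqref{equil} and the first equation in \eqref{cov} hold. Since $\|P\|_\infty\le b_S\|k\|_\infty$ and $\ov P=b_S\sym\ov k$, we have $P=b_S\sym\ov k+O(\alpha\|k\|_\infty)$ in $C^1$. The second equation in \eqref{cov} becomes
\begin{equation}\label{fast}
\alpha b_S\dot k+kP_0=h_\alpha(k,V)\equiv V+A_S^\alpha P-k(P-P_0)+\alpha\dot P-DR .
\end{equation}
On periodic functions, the left-hand side is inverted by
\[
(\mathcal R_\alpha h)(t)=\int_0^\infty h(t-\alpha b_Ss)\exp(-sP_0)\,ds .
\]
This operator is uniformly bounded in the supremum norm, and $\|\mathcal R_\alpha h-hY\|_\infty\lesssim\alpha\|\dot h\|_\infty$. We must find a zero of
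\[
\Phi_\alpha(k,V)=\big(k-\mathcal R_\alpha h_\alpha(k,V),\ \dot V-W+2\sym(DV+HR^\top)\big).
\]
This is a polynomial map from $C^0\times C^1$ to $C^0\times C^0$, with coefficients bounded uniformly in $\alpha$. At $\alpha=0$, define it using $P=b_S\sym\ov k$. Then $\Phi_0(k_0,V_0)=0$ by Eqs.~\eqref{ric} and \eqref{Y}.

The function $h_0(k_0,V_0)$ is $C^1$. The derivative of $h_0$ at this point is
\[
(k',V')\mapsto V'-V_0YP',\qquad P'=b_S\sym\ov{k'},
\]
which is bounded into $C^1$. Hence, at $(k_0,V_0)$, both $\Phi_\alpha$ and its derivative differ from those of $\Phi_0$ by $O(\alpha)$ in norm.

The derivative of $\Phi_0$ is block triangular. Its $V$-block is the periodic Lyapunov operator of $\hat A=A_D-2V_0/b_D$. This block is invertible, because $\dot V_0=2\sym(\hat AV_0)+2V_0^2/b_D+W$ shows that $\hat A$ is exponentially stable.

The $k$-block, $k'\mapsto k'+V_0YP'Y$, is the identity plus an operator of finite rank. If $k'$ lies in its kernel and $X=YP'Y$, then $P'=-b_S\sym(\ov V_0X)$, so
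\[
|Y^{1/2}P'Y^{1/2}|^2=\tr(P'X)=-b_S\tr(X\ov V_0X)\le0 .
\]
Thus $P'=0$ and $k'=0$, and this block is also invertible.

The Newton iteration with this fixed derivative is therefore a contraction on a ball of radius $O(\alpha)$ about $(k_0,V_0)$, and it gives a zero of $\Phi_\alpha$. At this zero, Eq.~\eqref{fast} gives $\alpha b_S\dot k=O(\alpha)$. Writing $\Theta_\alpha=[k_S^\alpha,k_D^\alpha]$, we have obtained
\begin{equation}\label{reg}
\Theta_\alpha=[k_0,V_0/b_D]+O(\alpha),\qquad \dot k_S^\alpha=O(1),\qquad
\Sigma_\alpha=\operatorname{diag}(P_0,V_0)+O(\alpha)\ \text{in }C^1 .
\end{equation}
By (F2), which also applies at $\alpha=0$, the system $\dot z=A(\Theta_\alpha)z$ is exponentially stable, uniformly for small $\alpha$. This proves Theorem~\ref{t1} except for uniqueness. \QED

\subsection{Proof for minimisation of the overall cost and uniqueness}

A subscript $\alpha$ denotes a value at $\Theta_\alpha$, and $\Delta$ denotes the difference from that value. Let $\langle X,X'\rangle=\ov{\tr(X^\top ZX')}$.

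\emph{Step 1: an energy identity.} By \eqref{reg}, $Z=V_0^{-1}+O(\alpha)$ in $C^1$. Put $D_0=V_0/b_D-A_D$. Along $\dot z=A(\Theta_\alpha)z$,
\[
\dot z_1=y-\alpha z_1,\qquad \dot y=-V_0Yz_1-D_0y+O(\alpha|z|).
\]
Eq.~\eqref{ric} gives $\frac d{dt}V_0^{-1}=2\sym(V_0^{-1}D_0)-V_0^{-1}WV_0^{-1}$. Differentiating $U$ now proves Eq.~\eqref{q}, and hence
\begin{equation}\label{qpos}
q\ge c\,(|y|^2+\alpha|z_1|^2).
\end{equation}

It suffices to consider stabilising $\Theta$. Since $A(\Theta)=A(\Theta_\alpha)-E\Delta\Theta$ and $\EE U$ is periodic in the steady state,
\begin{equation}\label{energy}
J_e(\Theta)=\tfrac12\ov{\tr ZW}-\langle\Delta\Theta,\Xi\Sigma\rangle .
\end{equation}
In particular, $\Lambda\equiv J(\Theta_\alpha)=\frac12\ov{\tr ZW}+J_c(\Theta_\alpha)$. Using Eq.~\eqref{equil} at $\Theta_\alpha$,
\begin{equation}\label{gap}
J(\Theta)-\Lambda=\mathcal I+J_c(\Delta\Theta),\qquad \mathcal I\equiv-\langle\Delta\Theta,\Xi\Delta\Sigma\rangle .
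\end{equation}
Theorem~\ref{t2} is thus the inequality
\begin{equation}\label{key}
\mathcal I\ge-\tfrac12J_c(\Delta\Theta).
\end{equation}
At any equilibrium, $\mathcal I=-2J_c(\Delta\Theta)$, so \eqref{key} also gives uniqueness.

\emph{Step 2: an entropy identity.} Let $\Pi=\Sigma^{-1}$ and $\mathcal W=EWE^\top$. Then
\begin{equation}\label{prec}
\dot\Pi=-\Pi A-A^\top\Pi-\Pi\mathcal W\Pi,\qquad
\tfrac d{dt}\log\det\Sigma=2\tr A+\tr(\mathcal W\Pi).
\end{equation}
It follows that
\[
\tfrac d{dt}\big[\tr(\Pi_\alpha\Sigma)-\log\det(\Pi_\alpha\Sigma)\big]
=-\tr(\mathcal W\,\Delta\Pi\,\Sigma\,\Delta\Pi)-2\tr(\Pi_\alpha E\,\Delta\Theta\,\Delta\Sigma).
\]
Put $N=b_Sk_S^\alpha P_\alpha^{-1}$, which is bounded in $C^1$ by \eqref{reg}. Block inversion and Eq.~\eqref{equil} give
\begin{equation}\label{row}
E^\top\Pi_\alpha=Z[-R_\alpha P_\alpha^{-1},I]=Z\big(\Xi-\alpha[N,0]\big).
\end{equation}
Averaging the preceding derivative over a period therefore yields
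\begin{equation}\label{entropy}
\mathcal I=\mathcal D-\alpha\langle\Delta k_S,N\Delta P\rangle-\alpha\langle\Delta k_D,N\Delta R^\top\rangle,\qquad
\mathcal D\equiv\tfrac12\ov{\tr(\mathcal W\,\Delta\Pi\,\Sigma\,\Delta\Pi)}\ge0 .
\end{equation}
We need a second expression for $\mathcal D$. We have $\Delta\Pi\,\Sigma\,\Delta\Pi=\Pi-2\Pi_\alpha+\Pi_\alpha\Sigma\Pi_\alpha$, and \eqref{prec} gives $\ov{\tr(\mathcal W\Delta\Pi)}=2\,\ov{\tr\Delta k_D}$. Hence
\begin{equation}\label{D2}
\mathcal D=\tfrac12\ov{\EE|W^{1/2}Z(y-\alpha Nz_1)|^2}-\tfrac12\ov{\tr ZW}+\ov{\tr\Delta k_D}.
\end{equation}

\emph{Step 3: bounds on a counterexample.} Suppose that \eqref{key} fails, and put $\theta=\|\Delta\Theta\|_2$ and $\chi=\ov{\tr P}$. Then $\theta>0$ and
\begin{equation}\label{bad}
\mathcal I<-c\,\alpha\theta^2 .
\end{equation}
By Eq.~\eqref{gap},
\[
J_e(\Theta)<\Lambda+\tfrac12J_c(\Delta\Theta)-J_c(\Theta)\le\Lambda+J_c(\Theta_\alpha),
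\]
so $\ov{\EE|y|^2}\lesssim1$ by \eqref{qpos}. Since $Z\Xi\Sigma_\alpha=[0,I]+O(\alpha)$, Eq.~\eqref{energy} gives
\[
\mathcal I=J_e(\Theta)-\tfrac12\ov{\tr ZW}+\ov{\tr\Delta k_D}+O(\alpha\theta).
\]
Subtract Eq.~\eqref{D2} and use Eq.~\eqref{q}. All terms of order one cancel, leaving
\[
\mathcal I-\mathcal D=\alpha\,\ov{\tr YP}+O\big(\alpha(1+\sqrt\chi+\alpha\chi+\theta)\big).
\]
With \eqref{bad} and $\mathcal D\ge0$, this gives $\chi+\theta^2\lesssim1+\sqrt\chi+\alpha\chi+\theta$. Thus $\chi,\theta\lesssim1$ for small $\alpha$.

Now $\ov{\tr\Sigma}\lesssim1$, so (F1) bounds both $\Sigma$ and $\Pi$ uniformly in time. Moreover, $\Delta\Sigma$ is the periodic solution of the Lyapunov equation for $A(\Theta_\alpha)$ with forcing $-2\sym(E\Delta\Theta\Sigma)$. Uniform stability gives
\begin{equation}\label{lip}
\|\Delta\Sigma\|_\infty+\|\Delta\Pi\|_\infty\lesssim\theta .
\end{equation}

\emph{Step 4: the stiffness term.} Put $\rho=\sqrt{\mathcal D}+\alpha\theta$ and $X=\Delta\Pi_{11}$. By the definition of $\mathcal D$,
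\[
\|\Delta\Pi_{21}\|_2+\|\Delta\Pi_{22}\|_2\lesssim\sqrt{\mathcal D}.
\]
Two blocks of Eq.~\eqref{prec} read
\[
\dot\Pi_{11}=2\sym(\Pi_{12}H)-\Pi_{12}W\Pi_{21},\qquad
\dot\Pi_{21}=\Pi_{22}H-\Pi_{11}+D^\top\Pi_{21}-\Pi_{22}W\Pi_{21}.
\]
Subtract the same equations at $\Theta_\alpha$, where $\Pi_{21}=O(\alpha)$ and $\Pi_{22}=Z$. As $H$ and $D$ are bounded in $L^2$,
\begin{equation}\label{e1}
\|\dot X\|_1\lesssim\rho,\qquad \|Z\Delta k_S-X-\Delta\dot\Pi_{21}\|_1\lesssim\rho .
\end{equation}
From $\Delta\Sigma=-\Sigma_\alpha\,\Delta\Pi\,\Sigma$ and $R_\alpha=O(\alpha)$ we also get
\begin{equation}\label{e2}
\|\Delta R\|_2\lesssim\rho,\qquad \|\Delta P+P_\alpha XP\|_2\lesssim\rho .
\end{equation}
In particular, $\langle\Delta k_D,N\Delta R^\top\rangle=O(\rho\theta)$.

By \eqref{lip} and $\Delta\dot P=2\sym\Delta R$, the function $N\Delta P$ and its derivative are $O(\theta)$. We may thus substitute \eqref{e1} and integrate the term $\Delta\dot\Pi_{21}$ by parts. Together with \eqref{e2}, this gives
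\[
\langle\Delta k_S,N\Delta P\rangle=\ov{\tr(XN\Delta P)}+O(\rho\theta)
=-b_S\,\ov{\tr(k_S^\alpha\Omega)}+O(\rho\theta),\qquad \Omega\equiv XPX\succeq0 .
\]
Since $\|\dot P\|_1\lesssim\alpha+\rho$ and $\theta\lesssim1$, we have $\|\dot\Omega\|_1\lesssim\rho\theta+\theta^2(\alpha+\rho)\lesssim\rho\theta$. So $\Omega$ can be replaced by $\Omega(0)$ within the same error. Finally $b_S\sym\ov{k_S^\alpha}=\ov P_\alpha\succ0$, and therefore
\[
\langle\Delta k_S,N\Delta P\rangle=-\tr\big(\ov P_\alpha\Omega(0)\big)+O(\rho\theta)\le O(\rho\theta).
\]
Eq.~\eqref{entropy} now gives
\[
\mathcal I\ge\mathcal D-O\big(\alpha\theta\sqrt{\mathcal D}+\alpha^2\theta^2\big)\ge-O(\alpha^2\theta^2).
\]
For small $\alpha$ this contradicts \eqref{bad}. Theorems~\ref{t1} and \ref{t2} follow. \QED

\subsection{Proof for convergence}

Here $\alpha,b_F,Q_S,Q_D$ are fixed. Constants may depend on them unless stated otherwise. They do not depend on $\sigma$, $Q_F$ or the initial condition.

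\emph{Step 1: scaled dynamics.} For the nonlinear system, define
\[
y=\frac{M_r^{-1}p}\sigma,\quad z_1=\frac e\sigma,\quad z_2=y-\alpha z_1,\quad
\hat z=\frac{(e,\dot e)}\sigma,\quad g=\frac{M_r^{-1}(F-F^*)}\sigma,\quad \mu=\sigma b_FM_r^{-1}F^* .
\]
Since $\hat z_2=M^{-1}M_ry-\alpha z_1$, the norms $|\hat z|$ and $|z|$ are comparable, and
\begin{equation}\label{hat}
|\hat z-z|\lesssim\sigma|z_1||y| .
\end{equation}
We have $dp=\dot M\varepsilon\,dt+M\,d\varepsilon$. The assumptions on the robot give, globally,
\[
(\dot M-C-\Gamma)M^{-1}M_r=\dot M_r-C_r-\Gamma+O(\sigma|z|).
\]
Hence Eqs.~\eqref{closed} and \eqref{law} become
\begin{gather}
dz=\big[A(\Theta_\alpha)z-E(g+\Delta\Theta\,\hat z)+r\big]dt+EM_r^{-1}B\,d\omega,\qquad |r|\lesssim\sigma|y||z|,\label{true}\\
\delta g=Q_F(y-\mu-\sigma^2b_Fg),\label{glaw}\\
\delta k_S=\sigma^2Q_S(y\hat z_1^\top-\alpha b_Sk_S),\qquad
\delta k_D=\sigma^2Q_D(y\hat z_2^\top-b_Dk_D).\label{klaw}
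\end{gather}
The bound on $r$ does not depend on $Q_S,Q_D$, and $r=0$ if $M$ is constant and $C=0$.

\emph{Step 2: upper bound on the running cost.} Consider
\[
\mathcal L(t)=U(t,z-E\mu)+\frac12\int_{t-T}^t\left(\frac{|g|_Z^2}{Q_F}+\frac{|\Delta k_S|_Z^2}{\sigma^2Q_S}+\frac{|\Delta k_D|_Z^2}{\sigma^2Q_D}\right)ds .
\]
As $Z$ is periodic, any function $X$ satisfies
\[
\tfrac12\delta\big(|X|_Z^2\big)=\tr(X^\top Z\,\delta X)-\tfrac12|\delta X|_Z^2 .
\]
In It\^o's formula, the terms $(y-\mu)^\top Zg$ and $y^\top Z\Delta\Theta\hat z$ from Eq.~\eqref{true} therefore cancel against those from the update laws. The remaining contributions to the drift are as follows.
\begin{itemize}
\item The nominal dynamics and the noise give $-q+\frac12\tr ZW$.
\item Forgetting gives $-b_F|\sigma g|_Z^2-\frac12\big(|\Theta|_b^2-|\Theta_\alpha|_b^2+|\Delta\Theta|_b^2\big)$.
\item The squared increments give at most $-c_1Q\sigma^2|y|^2|z|^2+O(\sigma^2|\Theta|^2)$, where $Q=\min(Q_S,Q_D)$.
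\item The remainder $r$ and the other terms containing $\mu$ give at most $c_2\sigma|y||z|^2+O(\sigma)(1+|z|^2+|\Delta\Theta|^2)$.
\end{itemize}
Here $c_1>0$ and $c_2\ge0$ do not depend on $Q_S,Q_D$, and $c_2=0$ when $r=0$. For small $\sigma$ and a suitable $c_3$, we obtain
\begin{equation}\label{diss}
d\mathcal L\le-\Big[\mathcal H-\lambda(t)+\tfrac14|\Delta\Theta|_b^2+b_F|\sigma g|_Z^2-c_3\sigma\Big]dt+dm ,
\end{equation}
where $dm=(y-\mu)^\top ZM_r^{-1}B\,d\omega$, the function $\lambda=\frac12\tr ZW+\frac12|\Theta_\alpha|_b^2$ has mean $\Lambda$, and
\[
\mathcal H=\ell+\tfrac12|\Theta|_b^2,\qquad
\ell=q+c_1Q\sigma^2|y|^2|z|^2-c_2\sigma|y||z|^2-c_3\sigma|z|^2 .
\]
Choose $c_0>0$ with $q\ge c_0|z|^2$, and set $Q_0=c_2^2/(c_0c_1)$. For $Q>Q_0$ and small $\sigma$, Young's inequality gives
\begin{equation}\label{ell}
\ell\ge\tfrac14q+\tfrac12c_1Q\sigma^2|y|^2|z|^2 .
\end{equation}

On each period, Eq.~\eqref{law} can be solved linearly for the current gains. Given the past, Eq.~\eqref{closed} then has coefficients that are locally Lipschitz in the state. The drift in \eqref{diss} is bounded above, and $\mathcal L\ge0$ is coercive in $z$. Stopping at exits from large balls thus excludes explosion, and the solution is global.

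The quadratic variation of $m$ is $O(t+\int_0^t\mathcal H)$, so $m(t)=o(t+\int_0^t\mathcal H)$ almost surely. Integrating \eqref{diss} gives, as $t\to\infty$,
\begin{equation}\label{upper}
\frac{1-o(1)}t\int_0^t\mathcal H\,ds+\frac1t\int_0^t\Big(\tfrac14|\Delta\Theta|_b^2+b_F|\sigma g|_Z^2\Big)ds\le\Lambda+c_3\sigma+o(1).
\end{equation}

\emph{Step 3: frozen impedance over a finite horizon.} Fix $\eta>0$ and let $\mathcal B=\{\Theta:J_c(\Theta)\le\Lambda\}$. Let $z^\Theta$ solve Eq.~\eqref{frozen} from rest. We claim that there are an integer $\nu$ and a level $a>0$ such that
\begin{equation}\label{finite}
\frac1{\nu T}\int_0^{\nu T}\EE\min\{q(t,z^\Theta),a\}\,dt+J_c(\Theta)\ge\Lambda-\eta
\qquad\text{for all }\Theta\in\mathcal B .
\end{equation}
Let $q_j$ be the mean of $\EE q(t,z^\Theta)$ over $[jT,(j+1)T]$. The covariance at a given phase increases from one period to the next, so $q_j$ is nondecreasing. At time $jT$ the covariance is $\sum_{i<j}\Psi^i\mathcal G(\Psi^i)^\top$. By (F1), $q_j\ge c\sum_{i<j}|\Psi^i|^2$ uniformly on $\mathcal B$.

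Choose $j_0>4\Lambda/c$. If $q_{j_0}\ge\Lambda$, then $q_j\ge\Lambda$ for all $j\ge j_0$. Otherwise $|\Psi^i|\le\frac12$ for some $1\le i<j_0$. In that case $\Theta$ is stabilising at a uniform rate, and $q_j$ tends uniformly to $J_e(\Theta)$, which is at least $\Lambda-J_c(\Theta)$ by Theorem~\ref{t2}. A large $\nu$ therefore gives \eqref{finite} without truncation and with $\eta/2$ in place of $\eta$. The Gaussian fourth moments are uniformly bounded on $[0,\nu T]$, so a large $a$ proves the claim.

\emph{Step 4: lower bound on the running cost.} Constants may now also depend on $\nu$ and $a$. Divide time into blocks of length $\nu T$, and let $h_j$ be the mean of $\mathcal H$ over block $j$. Let $\Theta^j$ be the periodic extension of the gains in the period just before this block. Let $g^j$ continue $g$ through the block by Eq.~\eqref{glaw} with $y$ deleted. Both are known at the start of the block.

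Consider the event $h_j<a+\Lambda$, and take norms over the block. By \eqref{ell}, the functions $z$, $\sigma|y||z|$ and $\Theta$ are $O(1)$ in $L^2$. Since $\dot z_1=\hat z_2$, also $\|z_1\|_\infty=O(1)$. Eqs.~\eqref{hat}, \eqref{glaw} and \eqref{klaw} then give
\begin{equation}\label{slow}
\|\hat z-z\|_2+\|\Theta-\Theta^j\|_2+\|r\|_1=O(\sigma),\qquad \|g-g^j\|_2=O(Q_F).
\end{equation}
If $\Theta^j\notin\mathcal B$, the effort term alone gives $h_j\ge\Lambda-O(\sigma)$ on this event. So in this case $\min\{h_j,a+\Lambda\}\ge\Lambda-O(\sigma)$ always.

If $\Theta^j\in\mathcal B$, let $\zeta$ start the block at the same state as $z$ and solve
\[
d\zeta=\big[A(\Theta^j)\zeta-Eg^j\big]dt+EM_r^{-1}B\,d\omega .
\]
The process $z$ solves the same equation with the additional drift
\[
r-E\big[g-g^j+(\Theta-\Theta^j)\hat z+(\Theta^j-\Theta_\alpha)(\hat z-z)\big].
\]
On our event this drift is $O(\sigma+Q_F)$ in $L^1$ by \eqref{slow}. By (F1), $\|z-\zeta\|_\infty=O(\sigma+Q_F)$.

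Next, $\ell\ge\min\{q,a\}-O(\sigma)$ at every state. For $q>4a$ this follows from \eqref{ell}. For $q\le4a$ it follows from the definition of $\ell$, since $z$ is then bounded. The function $\min\{q,a\}$ is globally Lipschitz in $z$. Consequently,
\begin{equation}\label{block}
\min\{h_j,a+\Lambda\}\ge\frac1{\nu T}\int_{\text{block }j}\min\{q(t,\zeta),a\}\,dt+J_c(\Theta^j)-O(\sigma+Q_F).
\end{equation}
This also holds outside the event, because the right-hand side is at most $a+\Lambda$.

Given the past, $\zeta(t)$ is a translate of a copy of $z^{\Theta^j}$. Anderson's inequality \cite{Anderson} states that translating a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set. Apply it to the sublevel sets of $q$, and use \eqref{finite} in \eqref{block}. Whether or not $\Theta^j\in\mathcal B$, we get
\[
\EE\big[\min\{h_j,a+\Lambda\}\,\big|\,\text{past}\big]\ge\Lambda-\eta-O(\sigma+Q_F).
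\]
By the strong law for bounded martingale differences, for sufficiently small $\sigma$ and $Q_F$,
\[
\liminf_{t\to\infty}\frac1t\int_0^t\mathcal H\,ds\ge\Lambda-2\eta\qquad\text{almost surely.}
\]

Inserting this in \eqref{upper} bounds the long-run mean of $\frac14|\Delta\Theta|_b^2+b_F|\sigma g|_Z^2$ by $2\eta+c_3\sigma$. Choosing first $\eta$ and then $\sigma_0$ small proves the parameter estimate. Finally, \eqref{upper} bounds the long-run mean of $\mathcal H$ by $\Lambda+c_3\sigma$. With \eqref{ell}, this gives the estimate on $|e|^2+|\dot e|^2=\sigma^2|\hat z|^2$. \QED

\subsection{Proof for non-uniqueness}

We first choose a covariance, and then an environment for which it is an equilibrium. Let $M=1$, $C=0$ and $W=\epsilon>0$. Take $\varpi>16\alpha$, $T=2\pi/\varpi$ and
\[
P=2+\sin\varpi t,\qquad h=2-\cos\varpi t,\qquad L=\frac{\dot P}{2P},\qquad D=\frac{1+\dot h}h-2L .
\]
Since $\ov{D+L}=\ov{1/h}>0$, the equation $\dot s=1-2(D+L)s$ has a positive periodic solution. Put
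\[
R=LP,\qquad V=L^2P+\epsilon s,\qquad H=\epsilon s/P-\dot L-L^2-DL .
\]
Substitution shows that this is a positive-definite solution of Eq.~\eqref{cov}. Take $b_S=b$ and $b_D=b^2$, and define $k_S,k_D$ by Eq.~\eqref{equil}. Choose $K_S^*,K_D^*$ so that $A_S^\alpha=k_S-H$ and $A_D^\alpha=k_D-D$. By (F2), $[k_S,k_D]$ is an equilibrium. Its stiffness is nonzero and independent of $\epsilon$.

We next show that $\Theta=0$ is stabilising in this environment. At $\epsilon=0$, the substitution $z_1=\sqrt P\,\phi$ turns $\dot z=A(0)z$ into
\[
\frac d{dt}\big(h\dot\phi+\phi\big)=h\big[k_S\phi+k_D(\dot\phi+L\phi)\big].
\]
When $1/b=0$, the Floquet multipliers are $\exp(-T\,\ov{1/h})<1$ and $1$. The latter corresponds to the solution $\phi\equiv1$ and the conserved quantity $h\dot\phi+\phi$. For large $b$, this simple multiplier becomes
\[
1+T\,\ov{hk_S}+O(b^{-2})=1+\frac T{\alpha b}\Big(4\alpha-\frac\varpi4\Big)+O(b^{-2})<1 .
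\]
Fix such a $b$. By continuity, all $\Theta$ in a fixed supremum-norm ball about $0$ are uniformly stabilising for small $\epsilon$. On this ball, the map
\[
\Theta\mapsto\big[(R+\alpha P)/(\alpha b_S),\ (V+\alpha R)/b_D\big],
\]
evaluated at the steady covariance of $\Theta$, has size and Lipschitz constant $O(\epsilon)$. Its fixed point is an equilibrium of size $O(\epsilon)$, which differs from the first one when $\epsilon$ is small. \QED

\begin{thebibliography}{99}\small
\bibitem{Yang} C. Yang, G. Ganesh, S. Haddadin, S. Parusel, A. Albu-Sch\"affer and E. Burdet, ``Human-like adaptation of force and impedance in stable and unstable interactions,'' \emph{IEEE Trans. Robotics}, 27(5):918--930, 2011.
\bibitem{LB} Y. Li and E. Burdet, ``Dynamic analysis of simultaneous adaptation of force, impedance and trajectory,'' arXiv:1605.07834, 2016.
\bibitem{Li18} Y. Li, G. Ganesh, N. Jarrass\'e, S. Haddadin, A. Albu-Sch\"affer and E. Burdet, ``Force, impedance, and trajectory learning for contact tooling and haptic identification,'' \emph{IEEE Trans. Robotics}, 34(5):1170--1182, 2018.
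\bibitem{BCD} S. Bittanti, P. Colaneri and G. De Nicolao, ``The periodic Riccati equation,'' in \emph{The Riccati Equation}, Springer, 1991.
\bibitem{Burdet01} E. Burdet, R. Osu, D. W. Franklin, T. E. Milner and M. Kawato, ``The central nervous system stabilizes unstable dynamics by learning optimal impedance,'' \emph{Nature}, 414:446--449, 2001.
\bibitem{Franklin} D. W. Franklin et al., ``CNS learns stable, accurate, and efficient movements using a simple algorithm,'' \emph{J. Neuroscience}, 28(44):11165--11173, 2008.
\bibitem{Sharifi} M. Sharifi, V. Azimi, V. Mushahwar and M. Tavakoli, ``Impedance learning-based adaptive control for human-robot interaction,'' \emph{IEEE Trans. Control Systems Technology}, 2022.
\bibitem{Berret} B. Berret and F. Jean, ``Stochastic optimal feedforward-feedback control for partially observable sensorimotor systems,'' arXiv:2603.04994, 2026.
\bibitem{Cheng} X. Cheng, J. Eden, B. Berret, A. Takagi and E. Burdet, ``Interacting humans and robots can improve sensory prediction by adapting their viscoelasticity,'' arXiv:2410.13755, 2024.
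\bibitem{IK} P. A. Ioannou and P. V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, 20(5):583--594, 1984.
\bibitem{Ljung} L. Ljung, ``Analysis of recursive stochastic algorithms,'' \emph{IEEE Trans. Automatic Control}, 22(4):551--575, 1977.
\bibitem{Xu} J.-X. Xu, ``A new periodic adaptive control approach for time-varying parameters with known periodicity,'' \emph{IEEE Trans. Automatic Control}, 49(4):579--583, 2004.
\bibitem{Villani} C. Villani, \emph{Hypocoercivity}, Memoirs of the American Mathematical Society, 202(950), 2009.
\bibitem{JL} A. Jones and B. Leimkuhler, ``Adaptive stochastic methods for sampling driven molecular systems,'' \emph{J. Chemical Physics}, 135:084125, 2011.
\bibitem{Anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. American Mathematical Society}, 6:170--176, 1955.
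\end{thebibliography}

\end{document}
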